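# Ranking without the isotonic assumption: a sharp oracle inequality in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe noisy answers of $n$ experts to $d$ questions, with mean matrix $M$. The isotonic model assumes that one unknown ranking of the experts makes every column of $M$ monotone. Its minimax rates are known to be achievable in polynomial time, provided that the model holds exactly. We remove this assumption. We construct a polynomial-time estimator such that, for *every* $M\in[0,1]^{n\times d}$, with high probability,
$$\|\hat M-M\|_F^2\le\min_A\Big\{\|A-M\|_F^2+\mathrm{polylog}(nd)\,\big(n+q(A)\big)\Big\}.$$
Here $A$ ranges over permuted isotonic matrices, and $q(A)$ is the total number of distinct values in the columns of $A$. Such an inequality was previously known only for the least squares estimator, for which no efficient algorithm is available, and with an unspecified leading constant. The result covers missing data. It extends to experts with several unknown fields of expertise, and more generally to all matrices $A$ whose level sets have bounded breadth. Under the planted clique conjecture, it extends to no other ordinal shape constraint. We also give a constant-factor approximation of the projection onto permuted isotonic matrices, which turns $\hat M$ into a ranking with guarantees for arbitrary $M$.

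## 1 Introduction

### 1.1 Ranking when the model may be wrong.

Let $M\in[0,1]^{n\times d}$ describe the performance of $n$ experts on $d$ questions. Each answer is recorded with a known probability $\zeta\in(0,1]$. A recorded answer $Y_{i,k}$ lies in $[-1,1]$ and has mean $M_{i,k}$. We set $Y_{i,k}=0$ for a missing answer. The entries of $Y$ are independent. With $\zeta=1$ and answers in $\{-1,1\}$, this is the crowdsourcing model surveyed by Carpentier and Verzelen [3]. All our lower bounds use answers in $\{-1,1\}$.

Write $\mathbb C_{\rm iso}$ for the matrices in $[0,1]^{n\times d}$ with non-increasing columns, and $\overline{\mathbb C}_{\rm iso}$ for their row permutations. The main message of [3] is that $\overline{\mathbb C}_{\rm iso}$ has no statistical-computational gap, although it contains planted submatrix problems that do. The survey also notes that a single ranking may be unrealistic, for instance when experts have different fields of expertise.

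We ask whether the absence of a gap survives this objection. Can an efficient procedure compete with the best isotonic approximation of an arbitrary matrix? Can it handle several rankings at once?

#### 1.1.1 Literature review.

Let $q(A)=\sum_{k}|\{A_{1,k},\dots,A_{n,k}\}|$. Flammarion, Mao and Rigollet [4, Theorem 3.1] proved that least squares satisfies an oracle inequality with remainder $n+q(A)$, up to logarithms and with an unspecified leading constant. Their efficient substitute, RankScore, assumes $M\in\overline{\mathbb C}_{\rm iso}$ and pays an extra term that can reach $n\sqrt d$.

Following the work of Liu and Moitra [11] on bi-isotonic matrices, Pilliat, Carpentier and Verzelen [13] attained the worst-case reconstruction rate
$$\rho:=n^{1/3}d\,\zeta^{-2/3}+n/\zeta$$
in polynomial time, together with the optimal ranking rate. Their procedure ISR accumulates pairwise comparisons whose validity rests on exact isotonicity. Graf, Carpentier and Verzelen [5] obtained a near-linear rate for exactly bi-isotonic matrices with a bounded number of values. Nuclear norm penalization [8] applies to arbitrary $M$, but its guarantee against $\overline{\mathbb C}_{\rm iso}$ is of order $n^{3/2}$ when $n=d$.

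| Estimator | Poly. time | $M$ | Leading constant | Remainder if $q(A)=O(n)$ | Worst case |
|---|---|---|---|---|---|
| Least squares [4] | not known | arbitrary | $C$ | $n$ | $n^{4/3}$ |
| RankScore [4] | yes | isotonic | $C$ | $n^{3/2}$ | $n^{3/2}$ |
| ISR [13] | yes | isotonic | – | $n^{7/6}$ | $n^{4/3}$ |
| Nuclear norm [8] | yes | arbitrary | $1$ | $n^{3/2}$ | $n^{3/2}$ |
| **Theorem 3.1** | **yes** | **arbitrary** | $\mathbf 1$ | $\boldsymbol n$ | $\boldsymbol{n^{4/3}}$ |

*Table 1. Guarantees that follow from the cited results for $n=d$ and $\zeta=1$, up to logarithms.*

The computational barriers to adaptation in [12, 15] concern a finer benchmark, in which the term $n$ may also shrink. They do not conflict with our result.

### 1.2 Contributions.

Our main result, Theorem 3.1, is the last line of Table 1, for all $n,d,\zeta$. It also allows comparators $A$ with $K$ unknown fields of expertise, at the price of a factor polynomial in $K$. Theorem 4.1 converts any reconstruction into a ranking, losing only a constant factor. Theorem 5.1 shows that our class of comparators cannot be enlarged, within a natural family of shape constraints.

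The method is a local convex relaxation. Given any matrix $X$, we build a convex program that represents *every* comparator $A$ exactly, with a penalty controlled by $\|A-X\|_F^2$. The program has a short description, so its noise can be controlled without splitting the sample. We then recenter at the solution and repeat. The resulting inequalities telescope, which produces the leading constant one.

### 1.3 Notation and organization.

We set $\ell=\lceil\log_2(4nd)\rceil$ and $x_+=x\vee0$. Scalar operations on matrices act entrywise. We write $(M_{\pi^{-1}})_{i,k}=M_{\pi^{-1}(i),k}$. For an interval $J\subset[0,1]$, let $\phi_J(x)$ be the length of $J\cap[0,x]$. The letters $c,C$ denote positive numerical constants.

Section 2 introduces the comparators. Section 3 treats reconstruction, Section 4 ranking, and Section 5 the lower bound. All proofs are in the appendix.

## 2 From isotonic matrices to matrices of bounded breadth

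A *level set* of $A\in[0,1]^{n\times d}$ is a set $\{i:A_{i,k}\ge t\}$ with $k\in[d]$ and $t\in\mathbb R$. The *breadth* of $A$ is the largest $r$ for which there are rows $i_1,\dots,i_r$ and level sets $L_1,\dots,L_r$ such that
$$\big(\mathbf 1\{i_a\in L_b\}\big)_{a,b\le r}\in\{I_r,\ 1-I_r\}.$$
This parameter is a close relative of the star number of Hanneke and Yang [6]. The matrices $A$ and $1-A$ have complementary level sets, and hence the same breadth. Here are the main examples.

- Breadth one means that the level sets are nested, that is, $A\in\overline{\mathbb C}_{\rm iso}$.
- We say that $A$ has *$K$ fields* if its columns can be split into $K$ groups, each isotonic under its own ranking of the rows. Such a matrix has breadth at most $K$.
- Suppose that the experts are also split into $K$ populations, and that each population is ranked separately within each field. Then the breadth is at most $K^2$.

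The fields, populations and rankings are never assumed to be known. We use bounded breadth only through the following lemma.

**Lemma 2.1.** *For every $s\ge1$ there is an integer $K_s\ge s$ such that, with $\Lambda=K_s\ell$, every $A$ of breadth at most $s$ has the following properties.*

1. *Every nonempty family of level sets has a nonempty subfamily of at most $s$ sets with the same intersection.*
2. *There is an indexed family of subsets of $[n]$, called a dictionary, such that each row lies in at most $\Lambda$ members, and each level set is a disjoint union of at most $\Lambda$ members.*
3. *There are vectors $u_i$ and $v_{k,J}$, of squared norm at most $\Lambda$, such that $\phi_J(A_{i,k})=|J|\langle u_i,v_{k,J}\rangle$ for all $i,k$ and all intervals $J\subset[0,1]$ of positive length.*

*If $A$ has $K$ fields, these properties hold with $s=K$ and $\Lambda=K\ell$, and each member of the dictionary is used by columns of a single field.*

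The second property comes from a structure theorem of Atminas [1]. We may take $K_1=1$. From now on, $x\lesssim y$ means $x\le\Lambda^cy$ for a numerical constant $c$.

## 3 Reconstruction of an arbitrary matrix

### 3.1 Oracle inequality.

**Theorem 3.1 (Sharp oracle inequality).** *There is a numerical constant $c$ with the following property. For each fixed $s$, there is a randomized polynomial-time estimator $\hat M\in[0,1]^{n\times d}$ such that, for all $n,d,\zeta$ and all $M\in[0,1]^{n\times d}$, with probability at least $1-(nd)^{-2}$,*
$$\|\hat M-M\|_F^2+\frac14\|\hat M-A\|_F^2\le\|A-M\|_F^2+\Lambda^c\,\frac{n+q(A)}{\zeta}\tag{3.1}$$
*simultaneously for all $A\in[0,1]^{n\times d}$ of breadth at most $s$.*

*For each $K$, a variant satisfies (3.1) with $\Lambda=K\ell$ for all $A$ with $K$ fields. Its running time is a fixed polynomial in $n$, $d$ and $K$.*

**Corollary 3.2.** *On the same event, with $A$ ranging over the same class,*
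$$\|\hat M-M\|_F^2\le\inf_A\|A-M\|_F^2+4\Lambda^c\rho.$$
*Conversely, every estimator has worst-case risk at least $c'(\rho\wedge nd)$ over $\overline{\mathbb C}_{\rm iso}$, for a numerical constant $c'>0$.*

Thus, up to logarithms, the excess risk under arbitrary misspecification is no larger than the minimax risk of the well-specified model. Moreover, a polylogarithmic number of fields creates no statistical-computational gap.

The estimator does not identify the fields, and doing so is NP-hard even without noise. To see this, take a graph on $[d]$ with edges $e=1,\dots,m$. Give each edge two rows filled with the value $2e/(2m+1)$. Add $1/(2m+1)$ at one endpoint of $e$ in the first row, and at the other endpoint in the second row. The resulting matrix has three fields exactly when the graph is 3-colorable.

### 3.2 Construction of the estimator.

We describe one round, which maps $X\in[0,1]^{n\times d}$ to $X^+\in[0,1]^{n\times d}$. It uses a parameter $\gamma\in(0,1]$, fixed in Section A.5, and $\mu=1/(\gamma^2\zeta)$.

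**Step 1: Quantization.** Let $\tilde X$ minimize $\|X-X'\|_F^2+\mu q(X')$ over $X'\in[0,1]^{n\times d}$. This is a one-dimensional clustering problem in each column, which dynamic programming solves exactly.

**Step 2: Blocks.** Fix a scale $h\in\{2^{-1},\dots,2^{-\ell}\}$. A *mark* is a pair $p=(k,t)$ with $k\in[d]$ and $t\in h\mathbb Z\cap(0,1]$. A pair $(i,p)$ is a *demand* if
$$5h\le\tilde X_{i,k}-t<11h.$$
Let $P_h$ be the set of marks that occur in a demand, so that $|P_h|\le6q(\tilde X)$. For $p=(k,t)$, put
$$O_p^j=\{i:\tilde X_{i,k}\ge t+jh\}.$$

We want to cover most demands by products $S\times T\subset[n]\times P_h$ on which few entries fall below the level $t$. The *candidates* $Q$ are the intersections of between $1$ and $s$ sets $O^3_p$, $p\in P_h$. In the variant for $K$ fields, the candidates are just the sets $O^3_p$.

Consider variables $a_{Q,i},b_{Q,p}\in[0,1]$ such that $a_{Q,i}=0$ for $i\notin Q$, $\sum_Qa_{Q,i}\le\ell\Lambda$ and $\sum_Qb_{Q,p}\le\ell\Lambda$. Solve the linear program
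$$\mathrm{OPT}_h=\min_{a,b}\ \sum_{Q,p}b_{Q,p}|Q\setminus O^1_p|+\sum_{\text{demands }(i,p)}\Big(1-\sum_Qa_{Q,i}\wedge b_{Q,p}\Big)_+.\tag{3.2}$$
We round the solution in the manner of [14]. Draw independent uniform variables $\theta_Q\in(0,1)$, and set
$$S_Q=\{i:4\ell a_{Q,i}>\theta_Q\},\qquad T_Q=\{p:4\ell b_{Q,p}>\theta_Q\}.$$
The nonempty products $S_Q\times T_Q$ are the *blocks* of scale $h$. We accept the draw if

- (a) each row and each mark occurs in at most $24\ell^2\Lambda$ blocks;
- (b) the number $U_h$ of demands outside all blocks is at most $2\,\mathrm{OPT}_h$;
- (c) $\sum_Q\sum_{p\in T_Q}|Q\setminus O_p^1|\le16\ell\,\mathrm{OPT}_h$.

We make up to $6\ell$ draws. If none is accepted, the estimator stops and returns $0$.

**Step 3: Envelopes.** For each entry $(i,k)$, start from $\alpha_{i,k}=0$ and visit the scales in decreasing order. At scale $h$, repeat the following operation six times. Let $p=(k,\alpha_{i,k}+h)$. If $(i,p)$ lies in a block of scale $h$, let $B$ be the first such block, record the *move* $(B,p)$, and increase $\alpha_{i,k}$ by $h$.

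This defines the lower envelope $\alpha$. Applying Steps 2 and 3 to $1-\tilde X$ gives upper marks, upper blocks, upper moves, and a matrix $\alpha'$. The upper envelope is $\beta=1-\alpha'$.

Envelopes also appear in [13, 5], where they serve as confidence bounds. Ours may be violated and may even cross. The violations are estimated as part of the identity
$$A=\alpha+(A\wedge\beta-A\wedge\alpha)-(\alpha-A)_++(A-\beta)_+.\tag{3.3}$$

**Step 4: Convex program.** For each column $k$, cut $[0,1]$ at $t$ for every lower mark $(k,t)$, and at $1-t$ for every upper mark $(k,t)$. Let $\mathcal J_k$ be the resulting set of intervals. Define an index set $\mathcal V$ that contains

- one index $i$ for each row, and one index $(k,J)$ for each $J\in\mathcal J_k$;
- for each lower or upper block $B=S\times T$, and each $r\in\{1,2,4,\dots\}$ with $r\le n$, the indices $(B,r,i)$ for $i\in S$ and $(B,r,p)$ for $p\in T$.

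A positive semidefinite matrix $G$ indexed by $\mathcal V$ is *feasible* if its diagonal entries are at most $\Lambda$ and, for each $B=S\times T$ and each $r$,
$$\sum_{i\in S}G_{(B,r,i),(B,r,i)}\le2sr\Lambda.\tag{3.4}$$
Writing $h_B$ for the scale of $B$, set
$$\mathrm{pen}(G)=\sum_{B=S\times T}\ \sum_r h_B^2\,r\sum_{p\in T}G_{(B,r,p),(B,r,p)}.$$
The last three terms of (3.3) are modeled by the linear map $\Psi=\Psi_0-\Psi_1+\Psi_2$, where
$$\Psi_0(G)_{i,k}=\sum_{J\in\mathcal J_k}\big(\phi_J(\beta_{i,k})-\phi_J(\alpha_{i,k})\big)G_{i,(k,J)},$$
$$\Psi_1(G)_{i,k}=\sum_{\text{lower moves }(B,p)\text{ of }(i,k)}h_B\sum_rG_{(B,r,i),(B,r,p)},$$
and $\Psi_2$ is defined like $\Psi_1$ from the upper moves.

Find a feasible $\hat G$ that minimizes
$$F(G)=\|Y/\zeta-\alpha-\Psi(G)\|_F^2+2\gamma\,\mathrm{pen}(G)\tag{3.5}$$
up to an additive error of $1$. The feasible set is bounded and has $I/n$ in its interior, so the ellipsoid method does this in polynomial time. Let $X^+$ be $\alpha+\Psi(\hat G)$ clipped to $[0,1]$.

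**Output.** Set $X_0=0$ and $X_j=X_{j-1}^+$, using the same data $Y$ in every round. Return
$$\hat M=\sum_{j=1}^{\ell}\omega_jX_j,\qquad\omega_j=\frac{2^{j-1}}{2^\ell-1}.$$

### 3.3 Analysis of one round.

Throughout this subsection, $A$ is any comparator allowed in Theorem 3.1. For a mark $p=(k,t)$ of scale $h$, put $L_p^j=\{i:A_{i,k}\ge t+jh\}$. The number of violations in the lower blocks is
$$V_h=\sum_{\text{blocks }S\times T\text{ of scale }h}\ \sum_{p\in T}|S\setminus L_p^0|.$$

**Lemma 3.3.** *Each draw in Step 2 is accepted with probability at least $1/2$. After acceptance, $h^2(U_h+V_h)\lesssim\|\tilde X-A\|_F^2$ for every $A$.*

**Proposition 3.4 (Exact representation).** *After acceptance at all scales, for every $A$ there is a feasible $G_A$ such that*
$$\alpha+\Psi(G_A)=A,\qquad \mathrm{pen}(G_A)+\|\beta-\alpha\|_F^2\lesssim\|\tilde X-A\|_F^2+1.$$

For $d\le q\le nd$, a *$q$-configuration* specifies, for each scale and each side (lower or upper), at most $6q$ marks and a list of nonempty blocks on these marks that satisfies (a). A configuration determines $\alpha$, $\beta$, $\mathcal V$, $\Psi$ and $\mathrm{pen}$. Let $W=Y/\zeta-M$.

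**Proposition 3.5 (Uniform control of the noise).** *With probability at least $1-(nd)^{-2}/2$, for all $q$, all $q$-configurations, all feasible $G$ and all $\gamma\in(0,1]$,*
$$|\langle W,\Psi(G)\rangle|\le\gamma\big(\mathrm{pen}(G)+\|\beta-\alpha\|_F^2\big)+\Lambda^c\,\frac{n+q}{\gamma\zeta}.$$

For a suitable $\gamma$, these two propositions give
$$\|X^+-M\|_F^2+\frac12\|X^+-A\|_F^2\le\|A-M\|_F^2+\frac18\|X-A\|_F^2+\Lambda^c\,\frac{n+q(A)}\zeta,\tag{3.6}$$
and Theorem 3.1 follows by summation.

Relaxations based on bounded factorizations are classical [16, 7], but used globally they give slow rates. The extra quadratic term on the left of (3.6) plays the same role as in the aggregation methods of [2, 10]. The new ingredient is Proposition 3.4, which localizes the relaxation around an arbitrary matrix in polynomial time.

## 4 Ranking the experts

Let $M^\downarrow$ be obtained by sorting each column of $M$ separately in non-increasing order. Define
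$$\mathcal R(\pi)=\|M_{\pi^{-1}}-M^\downarrow\|_F^2.$$
On $\overline{\mathbb C}_{\rm iso}$ this is the ranking loss of [3]. For other matrices, it measures how far a common ranking is from sorting every question correctly.

**Theorem 4.1 (Approximate projection).** *There is a polynomial-time map $X\mapsto\hat\pi$, from $\mathbb R^{n\times d}$ to permutations of $[n]$, with the following property. For every $A\in\overline{\mathbb C}_{\rm iso}$, there is a matrix $A'$ with $A'_{\hat\pi^{-1}}\in\mathbb C_{\rm iso}$ and $\|A'-A\|_F\le12\|X-A\|_F$.*

In particular, isotonic regression along $\hat\pi$ finds a point of $\overline{\mathbb C}_{\rm iso}$ whose distance to $X$ is within a factor $13$ of the minimum. Applying this to the raw data would give nothing, because the noise has squared norm of order $nd$ or more. We apply it to $\hat M$.

**Corollary 4.2 (Ranking under misspecification).** *There is a polynomial-time estimator $\hat\pi$ such that, for every $M\in[0,1]^{n\times d}$, with probability at least $1-(nd)^{-2}$,*
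$$\mathcal R(\hat\pi)\le C\inf_{A\in\overline{\mathbb C}_{\rm iso}}\Big\{\|A-M\|_F^2+\ell^c\,\frac{n+q(A)}\zeta\Big\}\qquad\text{and}\qquad\mathcal R(\hat\pi)\le C\min_\pi\mathcal R(\pi)+C\ell^c\rho.$$

Take $n=d$ and $\zeta=1$. The ranking loss is then near-linear whenever $M$ is within squared distance $O(n)$ of a permuted isotonic matrix with boundedly many values per column. For an exactly isotonic matrix with many values, the bound $n^{2/3}\sqrt d+n$ of [13] can be smaller than ours. We do not know whether that remainder is attainable under misspecification.

## 5 Computational lower bound

An *ordinal model* is a class of matrices of all sizes, with entries in $[0,1]$, that is closed under

- permuting, deleting or duplicating rows or columns;
- applying a non-decreasing map $[0,1]\to[0,1]$ to one column.

All the examples of Section 2 are ordinal models. Bi-isotonic and strongly stochastically transitive matrices do not form ordinal models, and we make no claim about their optimal rates.

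The planted clique conjecture states that, for every $\delta\in(0,1/2)$, no randomized polynomial-time test distinguishes $G(n,1/2)$ from the same graph with a random clique of size $\lceil n^{1/2-\delta}\rceil$, with both error probabilities tending to zero.

**Theorem 5.1 (Bounded breadth is necessary).** *Assume the planted clique conjecture. Let $\mathbb C$ be an ordinal model of unbounded breadth, and let $n=d$, $\zeta=1$ and $\varepsilon>0$. No randomized polynomial-time estimator satisfies*
$$\sup_{M\in\mathbb C:\ q(M)\le2n}\mathbb E_M\|\hat M-M\|_F^2=O(n^{3/2-\varepsilon}).$$

The proof adapts the padding reduction of Kothari, Vempala, Wein and Xu [9, Theorem 2.7] to the Frobenius loss. It uses only $e^{O(n\log n)}$ matrices, so exhaustive search estimates them with risk $O(n\log n)$. The obstruction is therefore computational.

Under the conjecture, an ordinal model thus admits a polynomial-time inequality of the form (3.1), with a polylogarithmic factor, if and only if its breadth is bounded.

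As an illustration, give each expert two skills $(\theta_i,\theta'_i)$. If each question depends monotonically on one of the two skills, the breadth is at most two and Theorem 3.1 applies. Suppose instead that $M_{i,k}=f_k(a_k\theta_i+b_k\theta_i')$, with $a_k,b_k\ge0$ and $f_k$ non-decreasing. Placing the skills on a quarter circle shows that the breadth is unbounded, so Theorem 5.1 applies.

## A Proofs of the main results

### A.1 Proof of Lemma 2.1

**Item 1.** Take a minimal nonempty subfamily with the given intersection. If it has $r\ge2$ members, then each member misses a row that belongs to all the others. These rows form the pattern $1-I_r$, so $r\le s$.

**Item 2.** We use [1, Theorem 2.1]: *for every $s$ there is an integer $K_s$ such that, if a binary matrix contains neither $I_{s+1}$ nor $1-I_{s+1}$ up to row and column permutations, then its rows and its columns can each be partitioned into at most $K_s$ parts so that no resulting submatrix contains a permuted $I_2$.* We may increase $K_s$ so that $K_s\ge s$.

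Apply this to the incidence matrix between rows and level sets. Fix a part of the rows and a part of the level sets. The traces of these sets on these rows are nested, so they are initial segments of some ordering of the rows. Put the dyadic intervals of this ordering into the dictionary.

In one ordering, a row lies in at most $\ell$ dyadic intervals, and an initial segment is a disjoint union of at most $\ell$ of them. Each row and each level set is involved in at most $K_s$ orderings. This proves item 2. With $K$ fields, use the dyadic intervals of the $K$ rankings, and decompose each level set within the ranking of its own column.

**Item 3.** Index coordinates by the dictionary. Let $u_i$ be the indicator vector of the members that contain $i$. Let $v_{k,t}$ be the indicator vector of the members used to decompose $\{i:A_{i,k}\ge t\}$, chosen piecewise constant in $t$. Then $\langle u_i,v_{k,t}\rangle=\mathbf 1\{A_{i,k}\ge t\}$, and both vectors have squared norm at most $\Lambda$. Take $v_{k,J}=|J|^{-1}\int_Jv_{k,t}\,dt$. ∎

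### A.2 Proof of Lemma 3.3

**Step 1: Acceptance.** The number of sets $S_Q$ that contain a given row is a sum of independent Bernoulli variables, with mean at most $4\ell^2\Lambda$. By Chernoff's bound, it exceeds $24\ell^2\Lambda$ with probability at most $2^{-24\ell^2\Lambda}$. The same holds for a mark. There are at most $7nd\le2^{\ell+1}$ rows and marks, so (a) fails with probability less than $1/8$.

A demand with $\sum_Qa_{Q,i}\wedge b_{Q,p}\ge1/2$ is left uncovered with probability at most $e^{-2\ell}$. There are at most $2\,\mathrm{OPT}_h$ other demands. Hence (b) fails with probability at most $6nd\,e^{-2\ell}\le1/8$. By Markov's inequality, (c) fails with probability at most $1/4$.

**Step 2: Discrepancies.** For $p=(k,t)\in P_h$, let $e_p$ be the number of rows $i$ such that the segment between $A_{i,k}$ and $\tilde X_{i,k}$ contains one of the intervals $[t+jh,t+(j+1)h]$, $0\le j\le4$. Then
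$$|O_p^{j+1}\setminus L_p^j|\le e_p,\qquad|L_p^{j+1}\setminus O_p^j|\le e_p\qquad(0\le j\le4).\tag{A.1}$$
A segment of length $\delta$ contains at most $\lfloor\delta/h\rfloor\le\delta^2/h^2$ grid intervals. Each grid interval is relevant to at most five marks of the column. Therefore
$$\sum_{p\in P_h}e_p\le5h^{-2}\|\tilde X-A\|_F^2.\tag{A.2}$$

**Step 3: A feasible point of (3.2).** Split $P_h$ into at most $\ell$ classes, according to whether $e_p=0$ or $2^j\le e_p<2^{j+1}$. Fix a class and a member $S$ of the dictionary of $A$. Let $T$ be the set of marks $p$ in this class for which $S$ is used in the decomposition of $L^4_p$.

If $T\neq\emptyset$, Lemma 2.1 gives $T_0\subset T$ with $1\le|T_0|\le s$ and
$$\bigcap_{p'\in T_0}L^2_{p'}=\bigcap_{p\in T}L^2_p.$$
With $K$ fields, the sets $L_p^2$, $p\in T$, are nested, so we can take $|T_0|=1$. In both cases $Q=\bigcap_{p'\in T_0}O^3_{p'}$ is a candidate. For every $p\in T$, (A.1) gives
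$$|S\setminus Q|\le\sum_{p'\in T_0}|L^4_{p'}\setminus O^3_{p'}|\le2se_p,$$
$$|Q\setminus O^1_p|\le\sum_{p'\in T_0}|O^3_{p'}\setminus L^2_{p'}|+|L^2_p\setminus O^1_p|\le(2s+1)e_p.$$

Set $a_{Q,i}=1$ for $i\in S\cap Q$, and $b_{Q,p}=1$ for $p\in T$. Do this for all classes and all $S$, and set the remaining variables to zero. A row is used at most $\ell\Lambda$ times and a mark at most $\Lambda$ times, so this point is feasible.

A demand $(i,p)$ has $i\in O^5_p$. It contributes to (3.2) only if $i\notin L^4_p$, or if $i\in S\setminus Q$ for one of the at most $\Lambda$ members $S$ that decompose $L^4_p$. Consequently,
$$\mathrm{OPT}_h\le\sum_p\big[(2s+1)\Lambda+1+2s\Lambda\big]e_p\le6s\Lambda\sum_pe_p.$$

**Step 4: Conclusion.** Condition (b) bounds $U_h$. Since $S_Q\subset Q$, (A.1) gives $|S_Q\setminus L^0_p|\le|Q\setminus O_p^1|+e_p$. By (a) and (c),
$$V_h\le16\ell\,\mathrm{OPT}_h+24\ell^2\Lambda\sum_pe_p.$$
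The lemma now follows from (A.2). ∎

### A.3 Proof of Proposition 3.4

Write $\tilde E=\|\tilde X-A\|_F^2$. Each argument about the lower side applies to the upper side after replacing $(A,\tilde X)$ by $(1-A,1-\tilde X)$.

**Step 1: The envelopes are close to $A$.** Fix $(i,k)$ and let $x=\tilde X_{i,k}$. Suppose that $x-\alpha_{i,k}<12h$ when scale $h$ begins, and that all demands $(i,(k,t))$ of this scale are covered. As long as $x-\alpha_{i,k}\ge6h$, the pair $(i,(k,\alpha_{i,k}+h))$ is a demand, so a move is made. The scale therefore ends with $x-\alpha_{i,k}<6h$. This is the starting condition for the scale $h/2$, and the starting condition holds for $h=1/2$.

It follows that the final value of $x-\alpha_{i,k}$ is less than $12h$, where $h$ is the largest scale at which the entry has an uncovered demand. If there is no such scale, it is less than $6\cdot2^{-\ell}$. Hence
$$\|(\tilde X-\alpha)_+\|_F^2\le144\sum_hh^2U_h+3.$$

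The intervals $[t-h_B,t]$ of the lower moves of $(i,k)$ partition $[0,\alpha_{i,k}]$. Thus
$$(\alpha_{i,k}-A_{i,k})_+=\sum_{\text{lower moves }(B,(k,t))\text{ of }(i,k)}h_B\wedge(t-A_{i,k})_+.\tag{A.3}$$
The sum has at most $6\ell$ terms. Each nonzero term corresponds to a different violation counted in $V_{h_B}$. By the Cauchy–Schwarz inequality,
$$\|(\alpha-A)_+\|_F^2\le6\ell\sum_hh^2V_h.$$
Since $|\alpha-A|\le(\alpha-A)_++(\tilde X-\alpha)_++|A-\tilde X|$, Lemma 3.3 yields $\|\alpha-A\|_F^2\lesssim\tilde E+1$. The same holds for $\beta$, so $\|\beta-\alpha\|_F^2\lesssim\tilde E+1$.

**Step 2: The middle term of (3.3).** We define $G_A$ as the Gram matrix of vectors $(w_x)_{x\in\mathcal V}$, placed in a common Euclidean space. Take $w_i=u_i$ and $w_{(k,J)}=v_{k,J}$ from Lemma 2.1. Both $\alpha_{i,k}$ and $\beta_{i,k}$ are endpoints of intervals of $\mathcal J_k$. Hence
$$\Psi_0(G_A)_{i,k}=\sum_{J\subset[0,\beta_{i,k}]}\phi_J(A_{i,k})-\sum_{J\subset[0,\alpha_{i,k}]}\phi_J(A_{i,k})=A_{i,k}\wedge\beta_{i,k}-A_{i,k}\wedge\alpha_{i,k}.$$

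**Step 3: The violations.** Fix a lower block $B=S\times T$ of scale $h$. We have
$$h\wedge(t-A_{i,k})_+=\phi_{[1-t,\,1-t+h]}(1-A_{i,k}).$$
By Lemma 2.1 applied to $1-A$, this equals $h\langle u'_i,v'_p\rangle$ for $p=(k,t)$, where the vectors have squared norm at most $\Lambda$. Put
$$T_r=\{p\in T:r\le|S\setminus L^0_p|<2r\},\qquad S_r=\bigcup_{p\in T_r}(S\setminus L_p^0).$$
By item 1 of Lemma 2.1, at most $s$ terms suffice in this union. Therefore $|S_r|\le2sr$. Define
$$w_{(B,r,i)}=\mathbf 1\{i\in S_r\}\,u_i',\qquad w_{(B,r,p)}=\mathbf 1\{p\in T_r\}\,v_p'.$$
These vectors satisfy the diagonal constraints and (3.4).

Let $(i,p)\in B$. If $\langle u_i',v_p'\rangle\ne0$, then $i\in S\setminus L^0_p$. In that case $p\in T_r$ for exactly one $r$, and $i\in S_r$ for this $r$. So in all cases
$$\sum_r\langle w_{(B,r,i)},w_{(B,r,p)}\rangle=\langle u'_i,v'_p\rangle.$$
By (A.3), $\Psi_1(G_A)=(\alpha-A)_+$. The same construction on the upper side gives $\Psi_2(G_A)=(A-\beta)_+$. Now (3.3) shows that $\alpha+\Psi(G_A)=A$.

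Finally, $\sum_rr|T_r|\le\sum_{p\in T}|S\setminus L_p^0|$. The lower blocks thus contribute at most $\Lambda\sum_hh^2V_h\lesssim\tilde E$ to $\mathrm{pen}(G_A)$. The upper blocks are bounded in the same way. ∎

### A.4 Proof of Proposition 3.5

We write $\Psi(G)$ as an average of matrices from a small finite family that does not depend on the data.

**Step 1: Random representation.** Fix a $q$-configuration and a feasible $G$. By (a) and $q\ge d$, we have $N:=|\mathcal V|\lesssim n+q$. In particular $\log(2N)\lesssim1$.

Write $G$ as the Gram matrix of vectors $w_x\in\mathbb R^N$. Let $g$ be uniform on $\{-1,1\}^N$, and set $z_x=\langle w_x,g\rangle$. Given $g$, round each $z_x$ independently and without bias to a neighboring point $\xi_x$ of $2^{-\ell}\mathbb Z$. Then $\mathbb E[\xi_x\xi_y]=G_{x,y}$ for $x\ne y$. Since $\Psi$ reads only off-diagonal entries,
$$\Psi(G)=\mathbb E[H],\qquad H:=\Psi(\xi\xi^\top).$$

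**Step 2: Size of $H$.** In each entry of $\Psi$, the absolute values of the coefficients sum to at most $1+\ell\alpha_{i,k}+\ell\alpha'_{i,k}\le3\ell$. Each $z_x$ is sub-Gaussian with variance proxy $\Lambda$. Hence
$$\mathbb E\|H\|_\infty\le3\ell\,\mathbb E\max_x\xi_x^2\le C\ell\Lambda\log(2N)\lesssim1.$$
Also $\|\xi_x\xi_y-z_xz_y\|_{L^2}\le3\cdot2^{-\ell}\sqrt\Lambda$, which gives $\mathbb E\|H-\Psi(zz^\top)\|_F^2\lesssim1$.

We have $\mathbb Ez_x^4\le3G_{x,x}^2$, and so $\mathbb E[z_x^2z_y^2]\le3G_{x,x}G_{y,y}$. By Minkowski's inequality,
$$\mathbb E\|\Psi_0(zz^\top)\|_F^2\le3\Lambda^2\|\beta-\alpha\|_F^2.$$
Each entry of $\Psi_1$ has at most $6\ell^2$ terms, and each pair of indices occurs at most once in the whole matrix. Using (3.4),
$$\mathbb E\|\Psi_1(zz^\top)\|_F^2\le18\ell^2\sum_{B,r}h_B^2\Big(\sum_{i}G_{(B,r,i),(B,r,i)}\Big)\Big(\sum_pG_{(B,r,p),(B,r,p)}\Big)\le36\ell^2s\Lambda\,\mathrm{pen}(G).$$
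The same bound holds for $\Psi_2$. Altogether,
$$\mathbb E\|H\|_F^2\lesssim\mathrm{pen}(G)+\|\beta-\alpha\|_F^2+1.$$

**Step 3: Union bound.** Let $\mathcal H_q$ be the set of all possible values of $H$, over all $q$-configurations and all feasible $G$. By (a), a configuration is a list of $\lesssim n+q$ rows, marks and separators, each of which takes $O(\ell)$ bits. Each of the $N$ coordinates of $\xi$ is a multiple of $2^{-\ell}$ bounded by $\sqrt{N\Lambda}+1$. Therefore $\log|\mathcal H_q|\lesssim n+q$.

The entries of $W$ are independent and centered, with variance at most $1/\zeta$ and absolute value at most $2/\zeta$. Let $x_q=\log|\mathcal H_q|+3\ell$. Bernstein's inequality and a union bound give
$$|\langle W,H\rangle|\le\|H\|_F\sqrt{2x_q/\zeta}+2\|H\|_\infty\,x_q/\zeta\qquad\text{for all }q\text{ and all }H\in\mathcal H_q,$$
except on an event of probability at most $2nd\,e^{-3\ell}\le(nd)^{-2}/2$.

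Fix $W$ outside this event and average over $\xi$. By Step 2,
$$|\langle W,\Psi(G)\rangle|\lesssim\sqrt{\big(\mathrm{pen}(G)+\|\beta-\alpha\|_F^2\big)\frac{n+q}\zeta}+\frac{n+q}\zeta.$$
We conclude with the inequality $\sqrt{ab}\le\gamma a+b/\gamma$, placing the power of $\Lambda$ in $b$. ∎

### A.5 Proof of Theorem 3.1

Step 2 of the estimator is run $2\ell^2$ times. By Lemma 3.3, the probability that some run has no accepted draw is at most $2\ell^22^{-6\ell}\le(nd)^{-2}/2$. We assume that all runs succeed and that the event of Proposition 3.5 holds. The rest of the argument is deterministic and applies to every comparator $A$.

**Step 1: One round.** Let $\hat X=\alpha+\Psi(\hat G)$. The midpoint of $\hat G$ and $G_A$ is feasible, and $\mathrm{pen}$ is linear. Thus
$$F(\hat G)-1\le F\Big(\frac{\hat G+G_A}2\Big)=\frac{F(\hat G)+F(G_A)}2-\frac14\|\hat X-A\|_F^2.$$
Expanding $F$ gives
$$\|\hat X-M\|_F^2+\tfrac12\|\hat X-A\|_F^2\le\|A-M\|_F^2+2\langle W,\Psi(\hat G)-\Psi(G_A)\rangle+2\gamma\big(\mathrm{pen}(G_A)-\mathrm{pen}(\hat G)\big)+2.$$
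Clipping $\hat X$ to $[0,1]$ does not increase the left side.

Apply Proposition 3.5 to $\hat G$ and to $G_A$, with $q=q(\tilde X)$. The terms in $\mathrm{pen}(\hat G)$ cancel. By Proposition 3.4, there is $\Gamma=\Lambda^{c_1}$, with $c_1$ numerical and independent of $\gamma$, such that
$$\|X^+-M\|_F^2+\tfrac12\|X^+-A\|_F^2\le\|A-M\|_F^2+\Gamma\gamma\big(\|\tilde X-A\|_F^2+\mu q(\tilde X)+\mu n\big).$$
The matrix $A$ is a competitor in the quantization step. Therefore
$$\|\tilde X-A\|_F^2+\mu q(\tilde X)\le2\|X-A\|_F^2+2\big(\|X-\tilde X\|_F^2+\mu q(\tilde X)\big)\le4\|X-A\|_F^2+2\mu q(A).$$
We choose $\gamma=1/(32\Gamma)$. This proves (3.6), with remainder $R=64\Gamma^2(n+q(A))/\zeta$.

**Step 2: Summation.** Let $E_j=\|X_j-A\|_F^2$. Multiply (3.6) for round $j$ by $\omega_j$ and sum over $j$. Since $\omega_{j+1}=2\omega_j$,
$$\frac18\sum_{j=1}^\ell\omega_jE_{j-1}\le\frac{\omega_1E_0}8+\frac14\sum_{j=1}^{\ell}\omega_jE_j.$$
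Moreover, $\omega_1E_0\le nd/(2^\ell-1)\le1$. We obtain
$$\sum_{j=1}^\ell\omega_j\Big(\|X_j-M\|_F^2+\frac14\|X_j-A\|_F^2\Big)\le\|A-M\|_F^2+R+1.$$
Jensen's inequality yields (3.1).

**Step 3: Running time.** Each linear program has $(6nd)^{O(s)}$ variables. In the variant for $K$ fields there are at most $6nd$ candidates. Each program (3.5) has $|\mathcal V|\lesssim nd$, and it depends on the previous round only through the configuration. This gives the stated running times. ∎

### A.6 Proof of Corollary 3.2

**Upper bound.** If $n\zeta<1$, then $\rho>nd$ and the bound is trivial. Otherwise let $m=\lceil(n\zeta)^{1/3}\rceil$, and set $A^U=\lfloor mA+U\rfloor/m$, where $U$ is a single uniform variable on $[0,1)$.

This rounding is monotone, so $A^U$ stays in the class of comparators. It is also unbiased, so
$$\mathbb E\|A^U-M\|_F^2\le\|A-M\|_F^2+\frac{nd}{4m^2}.$$
Finally, $q(A^U)\le(m+1)d$. Hence some value of $U$ satisfies
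$$\|A^U-M\|_F^2\le\|A-M\|_F^2+\rho,\qquad\frac{n+q(A^U)}\zeta\le3\rho.\tag{A.4}$$
It remains to apply (3.1) to $A^U$.

**Lower bound.** This is the usual argument, as in [4, 13], written for our sampling scheme. Consider the matrices $M^0+\delta\sum_{j\le N}\sigma_j\mathbf 1_{D_j}$ with $\sigma\in\{0,1\}^N$, where the $D_j$ are disjoint sets of $b$ entries. Suppose that all entries lie in $[0,1/2]$ and that $\zeta b\delta^2\le1/4$. Changing one $\sigma_j$ then costs at most $\frac43\zeta b\delta^2\le\frac13$ in Kullback–Leibler divergence. By Assouad's lemma [17], the minimax risk over these matrices is at least $cNb\delta^2$.

We use two such families, both contained in $\overline{\mathbb C}_{\rm iso}$.

- Let $M^0=0$, let the $D_j$ be the rows, and let $\delta=\frac12\big(1\wedge(d\zeta)^{-1/2}\big)$. This gives the order $(n/\zeta)\wedge nd$.
- Form $m=\lceil(n\zeta)^{1/3}\rceil$ groups of $\lfloor n/m\rfloor$ rows, and let $\delta=1/(2m)$. Let $M^0$ equal $(a-1)\delta$ on group $a$, and $0$ on any remaining rows. Let each $D_j$ be the intersection of a group with a column. This gives the order $nd/m^2\asymp(n^{1/3}d\zeta^{-2/3})\wedge nd$. ∎

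### A.7 Proofs of Theorem 4.1 and Corollary 4.2

Here $X_i$ and $A_i$ denote rows.

**Step 1: The algorithm.** Let $\Delta(i,j)=\|(X_j-X_i)_+\|_2$, which is the cost of ranking $i$ before $j$. It satisfies the triangle inequality. Solve the linear program
$$\min_{w\ge0}\sum_iw_i\quad\text{subject to}\quad w_i+w_j\ge\big(\Delta(i,j)\wedge\Delta(j,i)\big)^2\ \text{ for all }i,j.$$
Set $\tau_i=\sqrt{2w_i}$, so that
$$\Delta(i,j)\wedge\Delta(j,i)\le\tau_i\vee\tau_j.\tag{A.5}$$
Draw an arc $i\to j$ when $\Delta(j,i)>3(\tau_i\vee\tau_j)$. We show below that this graph is acyclic. Let $\hat\pi$ be any topological order.

**Step 2: Acyclicity.** Consider a directed walk of positive length from $i$ to $j$. Let $\tau$ be the largest $\tau_v$ over its vertices. We prove by induction on the length that
$$\Delta(j,i)>\tau\ge\Delta(i,j).$$
Choose an arc $a\to b$ of the walk with $\tau_a\vee\tau_b=\tau$. The subwalks from $i$ to $a$ and from $b$ to $j$ are shorter, possibly of length zero. Hence $\Delta(i,a)\le\tau$ and $\Delta(b,j)\le\tau$. Now
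$$3\tau<\Delta(b,a)\le\Delta(b,j)+\Delta(j,i)+\Delta(i,a)$$
gives $\Delta(j,i)>\tau$, and (A.5) then gives $\Delta(i,j)\le\tau$. In particular $i\ne j$, so there is no cycle.

**Step 3: Construction of $A'$.** Let $\epsilon_i=\|X_i-A_i\|_2$. The rows of $A$ are totally ordered entrywise, and $A_i\ge A_j$ implies $\Delta(i,j)\le\epsilon_i+\epsilon_j$. So $w_i=2\epsilon_i^2$ is feasible, and $\sum_i\tau_i^2\le4\|X-A\|_F^2$.

Put $r_i=5(\tau_i\vee\epsilon_i)$. Then $\sum_ir_i^2\le125\|X-A\|_F^2$. If $i$ precedes $j$, there is no arc $j\to i$, and so
$$\|(A_j-A_i)_+\|_2\le3(\tau_i\vee\tau_j)+\epsilon_i+\epsilon_j\le r_i\vee r_j.\tag{A.6}$$
Let $\bar A_i$ be the largest row of $A$ within distance $r_i$ of $A_i$. Define
$$A'_j=\min\{\bar A_i:\hat\pi(i)\le\hat\pi(j)\}.$$
Clearly $A'_{\hat\pi^{-1}}\in\mathbb C_{\rm iso}$. We claim that $\|A_j'-A_j\|_2\le r_j$ for every $j$.

If $A'_j\ge A_j$, the claim follows from $A_j'\le\bar A_j$. Otherwise, $A'_j=\bar A_i$ for some $i$ that precedes $j$, with $A_i\le\bar A_i\le A_j$ and $\bar A_i\neq A_j$. The maximality of $\bar A_i$ forces $\|A_j-A_i\|_2>r_i$. Then (A.6) gives $\|A_j-A_j'\|_2\le\|A_j-A_i\|_2\le r_j$.

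Summing over $j$ proves Theorem 4.1, since $\sqrt{125}\le12$.

**Step 4: The corollary.** Take $X=\hat M$, computed with $s=1$. Sorting a vector is a contraction in Euclidean norm (see [4, Lemma 2.1]), and $A'_{\hat\pi^{-1}}=(A')^\downarrow$. Hence
$$\sqrt{\mathcal R(\hat\pi)}\le2\|M-A'\|_F\le2\|M-A\|_F+24\|\hat M-A\|_F.$$
The first bound follows from (3.1).

The second bound is trivial if $n\zeta<1$. Otherwise, fix $\pi$ and define $A$ by $A_{\pi^{-1}}=M^\downarrow$, so that $\|A-M\|_F^2=\mathcal R(\pi)$. Apply the first bound to the matrix $A^U$ of (A.4). ∎

### A.8 Proof of Theorem 5.1

**Step 1: The model contains disjoint blocks.** Selecting rows and thresholding copies of columns shows that $\mathbb C$ contains $I_r$ for all $r$, or $1-I_r$ for all $r$. Deleting one row and one column, with different indices, creates a constant column and a constant row. Let $\mathcal B$ be the class of matrices $\sum_j\mathbf 1\{S_j\times T_j\}$, where the $S_j$ are disjoint and the $T_j$ are disjoint. By duplication, $\mathbb C$ contains every $B\in\mathcal B$, or it contains $(1-B)/2$ for every $B\in\mathcal B$. These matrices have $q\le2n$.

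A sample with mean $B$ can be converted into a sample with mean $(1-B)/2$: replace each entry $y$ by an independent sign of mean $(1-y)/2$. In both cases, an estimator that contradicts the theorem therefore gives a polynomial-time estimator $\hat B$ with risk $O(n^{3/2-\varepsilon})$ over $\mathcal B$. We may assume that $\varepsilon<1/2$.

**Step 2: Padding.** Let $\kappa=\lceil n^{1/2-\varepsilon/2}\rceil$ and $m=\lfloor n/2\rfloor$. Given a graph on $n$ vertices, let $Y^0$ be the $\pm1$ adjacency matrix between its first $m$ vertices and the others. If a clique of size $\kappa$ is planted, then $Y^0$ has mean $\mathbf 1\{S_0\times T_0\}$, with $|S_0|+|T_0|=\kappa$. Both sizes are at least $\kappa/3$ with probability tending to one.

Add rows and columns to obtain an $n\times n$ matrix. Within the new rows and new columns, place $r=\lfloor m/\kappa\rfloor$ disjoint blocks, whose dimensions are independent copies of $(|S_0|,|T_0|)$. Fill these blocks with ones, and all other new entries with independent fair signs. Permute the rows and the columns uniformly at random, and run $\hat B$.

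In the planted case, the $r+1$ blocks are exchangeable, and the law of the input depends on them only through their sum. The expected squared error of $\hat B$ on the rows of $S_0$ is therefore
$$O\Big(\frac{n^{3/2-\varepsilon}}{r+1}\Big)=O(n^{1/2-\varepsilon}\kappa)=o(\kappa^2).$$
The same holds on the columns of $T_0$. With probability tending to one, some row of $S_0$ and some column of $T_0$ each have squared error $o(\kappa)$. Thresholding them at $1/2$ recovers $T_0$ and $S_0$ up to $o(\kappa)$ elements.

**Step 3: The test.** For each row and each column of $\hat B$, threshold both at $1/2$, and restrict the two resulting sets to the indices of $Y^0$. This gives $n^2$ pairs $(S,T)$. Declare that a clique is planted if some pair has $|S|\wedge|T|\ge\kappa/4$ and the average of $Y^0$ on $S\times T$ is at least $1/2$.

By Step 2, this happens with probability tending to one in the planted case. Under $G(n,1/2)$, Hoeffding's inequality bounds its probability by
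$$\sum_{a,b\ge\kappa/4}n^{a+b}e^{-ab/8}=o(1),$$
because $ab\ge(a+b)\kappa/8$ in this sum. This contradicts the planted clique conjecture. ∎
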